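# Matching Bounds on the Bayes and Minimax Risk for Arbitrary Signals of Bounded Energy, up to a Logarithmic Factor in Noise Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal from an arbitrary family is observed in Gaussian white noise, and a scalar or vector function of its parameter is estimated under squared error. The minimax risk is bounded below by a ratio of two quadratic forms, built from the pairwise distances between signals and maximized over nonnegative weights. We prove a converse. If the signal to noise ratio is at most $Q$, the same expression bounds the minimax risk above, up to an absolute constant, when the noise level is multiplied by $40\ln(2+Q)$. For signals of any energy in $n$ dimensions, $n$ may replace $Q$. For bounded energy and a bounded estimand, a companion result holds for the Bayes risk under every prior, with a small additive error. No convexity, smoothness, or symmetry is assumed.**

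***Index Terms*—Bayes risk, minimax risk, threshold effect, nonlinear functionals, matrix scaling.**

## I. Introduction

Let $\{s_\theta:\theta\in\Theta\}$ be a family of square integrable signals, and suppose that one receives

$$dr(t)=s_\theta(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le T,$$

where $W$ is Brownian motion. The quantity to be estimated is $g(\theta)$, which lies in a separable Hilbert space. An estimator $\delta$ has risk $R(\theta,\delta)=E_\theta|\delta-g(\theta)|^2$. The Bayes risk under a prior $G$ and the minimax risk are

$$B(G,\sigma)=\inf_\delta\int R(\theta,\delta)\,G(d\theta),\qquad M(\sigma)=\inf_\delta\sup_\theta R(\theta,\delta).$$

Whenever a prior is used, $s_\theta$ and $g(\theta)$ are assumed measurable in $\theta$. Put $Q=\sup_\theta\|s_\theta\|^2/\sigma^2$.

Brown and Liu [6] treated the case $g(\theta)=\theta\in[0,L]$, mainly for a translated pulse. They combined four lower bounds, each useful in a different range of $L$ and $Q$, and suggested that the largest gives a fair picture of the true risk. This raises a general question. Is there one explicit expression in the signal correlations that provably describes the risk, whatever the signals and the estimand?

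We show that there is, up to a logarithmic factor in the noise level. Let

$$k_\sigma(\theta,\xi)=\exp\{-\|s_\theta-s_\xi\|^2/2\sigma^2\},$$

and define

$$m(\sigma)=\sup_w\ \frac{\sum_{\theta,\xi}|g(\theta)-g(\xi)|^2\,k_\sigma(\theta,\xi)\,w(\theta)w(\xi)}{2\sum_{\theta,\xi}k_\sigma(\theta,\xi)\,w(\theta)w(\xi)}.\tag{1.1}$$

The supremum is over nonzero, finitely supported $w\ge0$. Our main result is that, whenever $Q<\infty$,

$$m(\sigma)\ \le\ M(\sigma)\ \le\ 700\,m\big(40\,\sigma\ln(2+Q)\big).\tag{1.2}$$

Section II gives the lower bound, which is elementary. The contribution of the paper is the converse. Section III states the construction behind it and treats the Bayes risk. Section IV treats the minimax risk, rates of convergence, and tests between composite hypotheses. Section V contains examples, and the proofs are collected in Section VI.

Explicit descriptions of the risk are known in several structured settings.

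- When the loss is the natural distance between the distributions, metric entropy gives the rate under mild conditions; see Le Cam [14], Birgé [4], and Yang and Barron [21].
- For linear functionals on convex classes, two point problems suffice; see Donoho and Liu [9] and Polyanskiy and Wu [18].
- For detection against pure noise, the standard tool is the second moment of a mixture likelihood ratio [11]; see [1] for recent work. Theorem 2 of [2] compares the optimized second moment with the Hellinger affinity for an arbitrary set of alternatives, at the cost of a factor two in amplitude. That theorem is the closest to ours in method, since it also uses a Gaussian reverse Hölder inequality.
- The Bayes risk for estimating the whole signal, integrated over all amplitudes, is studied in [22] and [12].

A general functional leads to comparing two mixtures, neither of which resembles pure noise. Such comparisons have been made case by case, as in Lepski, Nemirovski, and Spokoiny [15] and Cai and Low [7]. We know of no earlier expression like (1.1) that has been shown to be nearly sharp for all functionals and all signal families of bounded energy.

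Two limitations should be noted. We do not know whether the logarithm in (1.2) is necessary. Also, although every choice of $w$ gives a bound in closed form, we do not claim that the best $w$ can be found efficiently.

*Locating the Threshold:* Bounds assembled from binary problems, such as those of Ziv and Zakai [23] and Chazan, Zakai, and Ziv [8], can fall long before the risk does. With $N$ orthogonal signals they fall when $Q$ is of order one, while the threshold is near $2\ln N$ [20]. The discrepancy is a factor of order $Q$. Corollary 3.3 shows that the corresponding factor for the present bound is at most of order $\ln^2(2+Q)$, for every prior and every modulation of bounded energy.

## II. The Lower Bound

*Theorem 2.1:* Let $\nu$ be a finite measure on $\Theta$ under which $g$ is essentially bounded. For every estimator $\delta$,

$$\iint R(\theta,\delta)\,k_\sigma(\theta,\xi)\,\nu(d\theta)\nu(d\xi)\ \ge\ \frac12\iint|g(\theta)-g(\xi)|^2k_\sigma(\theta,\xi)\,\nu(d\theta)\nu(d\xi).\tag{2.1}$$

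Consequently $M(\sigma)\ge m(\sigma)$.

Le Cam's formula for the Bayes risk [6, (6.4)] has a mixture density in its denominator, which Brown and Liu handled by moment inequalities. In (2.1) the denominator cancels after side information is supplied. Coupled copies of a system are a familiar device in spin glass theory [17], and we claim no priority for this inequality.

To treat a prescribed prior, we average (2.1) over many weights. Call a measure $\Gamma$ on $\Theta\times\Theta$ *feasible* for $(G,\sigma)$ if its marginals are at most $G$ and

$$\Gamma(d\theta,d\xi)=k_\sigma(\theta,\xi)\,E[w_U(\theta)w_U(\xi)]\,G(d\theta)G(d\xi).\tag{2.2}$$

Here $U$ is an auxiliary random variable, and $w_u(\theta)\ge0$ is jointly measurable. Define

$$b(G,\sigma)=\sup\Big\{\frac12\int|g(\theta)-g(\xi)|^2\,d\Gamma:\ \Gamma\text{ feasible for }(G,\sigma)\Big\}.$$

*Corollary 2.2:* If $Q<\infty$ and $g$ is bounded, then $B(G,\sigma)\ge b(G,\sigma)$.

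Some change of noise level is unavoidable in a converse. For two signals at distance $d$, with $g$ taking the values 0 and 1, one has $\ln m(\sigma)\sim-d^2/2\sigma^2$ as $\sigma\to0$. By [6, Theorem 2.4], $\ln M(\sigma)\sim-d^2/8\sigma^2$. Thus a factor of at least two is needed.

## III. A Converse for the Bayes Risk

A converse requires a measure of the form (2.2) with two properties. Its marginals must be close to $G$, and $\xi$ must reveal no more about $\theta$ than a noisy observation does. Sinkhorn's scaling [19] can adjust the marginals. However, its scaling factor is a function of the unobserved parameter, and it gives no control of the second property.

We instead scale by functions of the data, in several rounds. Each round takes a fresh observation, which smooths the remaining imbalance. It then applies a correction in which both arguments are perturbed by the same Gaussian vector. This common perturbation preserves the form (2.2) exactly.

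Call a function $F$ *completely positive* if $F(y,y')=\int f(y,\omega)f(y',\omega)\mu(d\omega)$ for some measurable $f\ge0$ and some probability measure $\mu$.

*Lemma 3.1:* Let $\theta\sim G$, let $x=x(\theta)\in\mathbf R^n$ be bounded, and let $J\ge1$ be an integer. Given $\theta$, let $Y$ be the sum of $J$ independent $N(x,I)$ vectors. Let $(\theta',x',Y')$ be an independent copy of $(\theta,x,Y)$. Put

$$A=E\exp(|x|^2/6),\qquad c=A^{-(3/4)^{J-1}}.$$

There are a completely positive $F$ and weights $w_U\ge0$ such that

$$E[F(Y,Y')\mid\theta,\theta']=e^{-|x-x'|^2/14J}\,E_U[w_U(\theta)w_U(\theta')],\tag{3.1}$$

and, for every measurable $\varphi\ge0$,

$$c\,\big(E\varphi(Y)^{2/3}\big)^3\ \le\ E[\varphi(Y)\varphi(Y')F(Y,Y')]\ \le\ E\varphi(Y)^2.\tag{3.2}$$

The correction is a smoothed version of symmetric scaling by square roots of row sums [13]. The use of logarithmically many rounds of fresh randomness, each shrinking a defect by a fixed factor, is in the spirit of Alweiss, Lovett, Wu, and Zhang [3].

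*Theorem 3.2:* Suppose that $Q<\infty$ and that $g(\Theta)$ has diameter $D<\infty$. For every prior $G$ and every integer $J\ge1$,

$$b(G,\sigma)\ \le\ B(G,\sigma)\ \le\ b(G,3J\sigma)+D^2Q^{1/2}e^{-J/7}.\tag{3.3}$$

Neither the number of signals nor their dimension enters (3.3). In the setting of [6], the theorem locates the threshold.

*Corollary 3.3:* Let $g(\theta)=\theta\in[0,L]$, with any prior and any signals of bounded energy. Let $\eta>0$. If $b\le\eta L^2$ at the noise level for which $Q=q$, then $B\le2\eta L^2$ whenever

$$Q\ \ge\ 9q\,\big\lceil14\ln(2+16q^{1/2}/\eta)\big\rceil^2 .$$

## IV. A Converse for the Minimax Risk

For the minimax risk the additive term can be removed, and $g$ need not be bounded. Let $n\le\infty$ be the dimension of the span of the signals, and put

$$\Lambda=\min(Q,n),\qquad\bar\sigma=40\,\sigma\ln(2+\Lambda).$$

*Theorem 4.1:* If $\Lambda<\infty$, then

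$$m(\sigma)\ \le\ M(\sigma)\ \le\ 700\,m(\bar\sigma).\tag{4.1}$$

*Corollary 4.2:* Fix a problem with $\sup_\theta\|s_\theta\|<\infty$, and let $\sigma\to0$. Then $M(\sigma)\to0$ if and only if $m(\sigma)\to0$. For each $\alpha>0$, $M(\sigma)=\sigma^{\alpha+o(1)}$ if and only if $m(\sigma)=\sigma^{\alpha+o(1)}$.

Thus (1.1) gives the exponent of the minimax rate for every functional on every bounded class. The modulus of continuity of [9] plays this role for linear functionals on convex classes.

Next suppose that $\Theta$ is the disjoint union of two nonempty sets $\Theta_0$ and $\Theta_1$. Let $P_e(\sigma)$ be the minimax probability of error in deciding between them. Write $\langle w,w'\rangle_\sigma=\sum k_\sigma(\theta,\xi)w(\theta)w'(\xi)$, and set

$$\kappa(\sigma)=\sup\frac{\langle w_0,w_1\rangle_\sigma}{\langle w_0,w_0\rangle_\sigma^{1/2}\langle w_1,w_1\rangle_\sigma^{1/2}},$$

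where $w_i\ge0$ is nonzero and finitely supported in $\Theta_i$.

*Corollary 4.3:* If $\Lambda<\infty$, then

$$\kappa(\sigma)/4\ \le\ P_e(\sigma)\ \le\ 1400\,\kappa(\bar\sigma).$$

For finite parameter sets, the Hilbert structure of the loss affects only the constants.

*Theorem 4.4:* Let $\Theta$ be finite, and let $g$ take values in any metric space. Use squared distance both as the loss and in (1.1), and allow randomized estimators. Then

$$m(\sigma)/2\ \le\ M(\sigma)\ \le\ 1400\,m(\bar\sigma).$$

## V. Examples

In the discretized model of [6] there are $N$ equally spaced, equally likely values of $\theta$. The signals are orthogonal, with $\|s_\theta\|^2/\sigma^2=Q$. Hence $k_\sigma=e^{-Q}$ off the diagonal, and constant weights in Corollary 2.2 give

$$B\ \ge\ \operatorname{Var}(\theta)\,\frac{N}{N+e^Q-1}.\tag{5.1}$$

Table I compares (5.1) with the best of the three bounds tabulated in [6, Table II]. Their two point bound remains better when $Q$ is large relative to $\ln N$, as the remark ending Section II predicts.

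TABLE I
LOWER BOUNDS FOR $B/\operatorname{Var}(\theta)$

| $N$ | Bound | $Q=2$ | $Q=3$ | $Q=5$ | $Q=10$ |
|---|---|---|---|---|---|
| 20 | (5.1) | 0.758 | 0.512 | 0.119 | 0.001 |
| 20 | [6] | 0.610 | 0.344 | 0.169 | 0.039 |
| 100 | (5.1) | 0.940 | 0.840 | 0.404 | 0.005 |
| 100 | [6] | 0.887 | 0.724 | 0.253 | 0.039 |
| 10000 | (5.1) | 0.999 | 0.998 | 0.985 | 0.312 |
| 10000 | [6] | 0.999 | 0.998 | 0.971 | 0.185 |

For an example with two composite hypotheses, take $\sigma=1$, $\Theta_0=\{-v,v\}^n$ and $\Theta_1=\{-u,u\}^n$, where $u>v>0$ and $s_\theta=\theta$. Uniform weights give

$$\kappa\ \ge\ \left[\frac{\cosh uv}{(\cosh u^2\,\cosh v^2)^{1/2}}\right]^n\ \ge\ e^{-n(u^2-v^2)^2/4}.$$

The last step follows by integrating $\partial_y\partial_z\ln\cosh(yz)\le2yz$ over $[v,u]^2$. With $v=n^{-1/8}$ and $u^2=v^2+n^{-1/2}$, we get $P_e\ge e^{-1/4}/4$. Yet as $n\to\infty$ the distance between the two sets tends to infinity, and each is distinguishable from pure noise by its energy. Neither a two point comparison nor a comparison with pure noise detects the difficulty.

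## VI. Proofs

*Proof of Theorem 2.1:* Take $\sigma=1$ and $\nu\ne0$. Draw $(\theta,\xi)$ from the probability measure proportional to $k_1(\theta,\xi)\nu(d\theta)\nu(d\xi)$. Generate $r$ from $\theta$, and put $dV=dr+s_\xi\,dt$. With respect to the product of $\nu\otimes\nu$ and Wiener measure, the density of $(\theta,\xi,V)$ is proportional to

$$e^{-\|s_\theta-s_\xi\|^2/2}\,e^{\int(s_\theta+s_\xi)dV-\|s_\theta+s_\xi\|^2/2}
=e^{\int s_\theta dV-\|s_\theta\|^2}\,e^{\int s_\xi dV-\|s_\xi\|^2}.$$

Thus $\theta$ and $\xi$ are independent and identically distributed given $V$. Since $r$ is a function of $(V,\xi)$, the estimate $\delta$ is independent of $\theta$ given $V$. Therefore

$$E|\delta-g(\theta)|^2\ \ge\ E\big|g(\theta)-E[g(\theta)\mid V]\big|^2=\tfrac12E|g(\theta)-g(\xi)|^2 .$$

This is (2.1). Taking $\nu$ finitely supported and bounding $R$ by its supremum gives $M\ge m$. □

*Proof of Corollary 2.2:* Let $\Gamma$ be feasible. Since $k_\sigma\ge e^{-2Q}$, the measure $w_U\,dG$ is almost surely finite. Apply (2.1) to it and average over $U$. The left side becomes $\int R(\theta,\delta)\,d\Gamma$, which is at most $\int R(\theta,\delta)\,dG$. □

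*Proof of Lemma 3.1:* Let $Z$ have the standard normal law $\gamma$ on $\mathbf R^n$. Put

$$P_af(y)=Ef(y+a^{1/2}Z),\qquad T_\rho f(y)=P_{1-\rho^2}f(\rho y).$$

For $p\ne0$ write $\|f\|_{p,\gamma}=(\int f^p\,d\gamma)^{1/p}$. We use the inequalities of Nelson [16] and Borell [5]. For $f\ge0$,

$$\|T_\rho f\|_{q,\gamma}\le\|f\|_{p,\gamma}\qquad\text{if }1<p\le q,\quad\rho^2\le\frac{p-1}{q-1},\tag{6.1}$$

$$\|T_\rho f\|_{q,\gamma}\ge\|f\|_{p,\gamma}\qquad\text{if }q\le p<1,\quad\rho^2\le\frac{1-p}{1-q}.\tag{6.2}$$

Below, $\rho^2=1/7$.

Let $Y_j$ be the sum of the first $j$ observations, and let $p_j$ be its marginal law. For functions of $Y_j$, write $\|\varphi\|_q=(\int\varphi^q\,dp_j)^{1/q}$ and

$$F[\varphi,\psi]=\iint\varphi(y)\psi(y')F(y,y')\,p_j(dy)p_j(dy').$$

All functions are nonnegative, so integrals may be interchanged freely. If $F$ is completely positive, then $F[\varphi,\psi]^2\le F[\varphi,\varphi]F[\psi,\psi]$.

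We construct strictly positive, completely positive functions $F_1,\dots,F_J$ such that

$$c_j\|\varphi\|_{2/3}^2\ \le\ F_j[\varphi,\varphi]\ \le\ \|\varphi\|_2^2,\qquad c_j=A^{-(3/4)^{j-1}}.\tag{6.3}$$

Then $F=F_J$ satisfies (3.2).

*Step 1: The first kernel.* Let $V\sim N(0,I/7)$ and $z_1,z_1'\sim N(0,6I/7)$ be independent. Let $F_1$ be $1/A$ times the density of $(V+z_1,V+z_1')$ with respect to $\gamma\otimes\gamma$. Conditioning on $V$ shows that $F_1$ is completely positive.

With $H=dp_1/d\gamma$, we have

$$A\,F_1[\varphi,\varphi]=\|T_\rho(\varphi H)\|_{2,\gamma}^2 .$$

This is at least $\|\varphi\|_1^2\ge\|\varphi\|_{2/3}^2$. By (6.1) and Hölder's inequality, it is at most

$$\|\varphi H\|_{8/7,\gamma}^2\ \le\ \|\varphi H^{1/2}\|_{2,\gamma}^2\,\|H^{1/2}\|_{8/3,\gamma}^2=\|\varphi\|_2^2\,\|H\|_{4/3,\gamma}.$$

The function $H$ is an average of the functions $e^{\langle x,y\rangle-|x|^2/2}$, whose norms in $L^{4/3}(\gamma)$ are $e^{|x|^2/6}$. Hence $\|H\|_{4/3,\gamma}\le A$, and (6.3) holds for $j=1$.

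*Step 2: A fresh observation.* Suppose that $F_j$ has been constructed, and put $\beta=j/(j+1)$. Given $Y_{j+1}=y$, the law of $Y_j$ is $N(\beta y,\beta I)$, whatever the value of $\theta$. Define

$$F^+(y,y')=E[F_j(Y_j,Y_j')\mid Y_{j+1}=y,\ Y'_{j+1}=y'].$$

This is completely positive. Also $F^+[\varphi,\varphi]=F_j[\tilde\varphi,\tilde\varphi]$, where $\tilde\varphi(Y_j)=E[\varphi(Y_{j+1})\mid Y_j]$. Jensen's inequality gives $\|\tilde\varphi\|_2\le\|\varphi\|_2$ and $\|\tilde\varphi\|_{2/3}\ge\|\varphi\|_{2/3}$. Hence

$$c_j\|\varphi\|_{2/3}^2\ \le\ F^+[\varphi,\varphi]\ \le\ \|\varphi\|_2^2.\tag{6.4}$$

Consider the row sums

$$\tau_j(y)=\int F_j(y,y')\,p_j(dy'),\qquad\tau(y)=\int F^+(y,y')\,p_{j+1}(dy').$$

By (6.3) and Cauchy–Schwarz, $\int\varphi\tau_j\,dp_j=F_j[\varphi,1]\le\|\varphi\|_2$ for every $\varphi\ge0$. So $\|\tau_j\|_2\le1$.

We have $\tau(y)=E\tau_j(\beta y+\beta^{1/2}Z)$. Set

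$$h(y)=E\tau_j\big(\beta(y+j^{-1/2}Z)\big),\qquad u=P_1(h^2).$$

Because $\beta^2(1+1/j)=\beta$, it follows that $\tau=P_1h$. Jensen's inequality gives $u(y)\le E[\tau_j(Y_j)^2\mid Y_{j+1}=y]$. Thus

$$\tau=P_1h,\qquad\int u\,dp_{j+1}\le1.\tag{6.5}$$

*Step 3: The correction.* Define

$$a=a_{j+1}=\big(P_{6/7}(h^{4/3})\big)^{-3/8}.$$

By (6.5), $P_1(h^{4/3})$ is finite at some point. Hence $P_{6/7}(h^{4/3})$ is finite everywhere, and $0<a<\infty$.

Fix $y$. Apply (6.2) to $f(z)=h(y+z)^{4/3}$ with $p=3/4$ and $q=-3/4$, for which $(1-p)/(1-q)=1/7$. Its left side is $(P_{1/7}(a^2)(y))^{-4/3}$, and its right side is $\tau(y)^{4/3}$. Therefore

$$\tau\,P_{1/7}(a^2)\le1.\tag{6.6}$$

In the other direction, Hölder's inequality gives $P_1(h^{4/3})\le\tau^{2/3}u^{1/3}$. Negative powers are convex, so for every $r>0$,

$$P_{1/7}(a^r)\ \ge\ \big(P_1(h^{4/3})\big)^{-3r/8}\ \ge\ \big(\tau^{-1/4}u^{-1/8}\big)^r.\tag{6.7}$$

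Let $\zeta\sim N(0,I/7)$, write $a_\zeta(y)=a(y+\zeta)$, and define

$$F_{j+1}(y,y')=F^+(y,y')\,E[a_\zeta(y)a_\zeta(y')].\tag{6.8}$$

A product of completely positive functions is completely positive. Moreover,

$$F_{j+1}[\varphi,\varphi]=E\,F^+[\varphi a_\zeta,\varphi a_\zeta].$$

Since $2\psi(y)\psi(y')\le\psi(y)^2+\psi(y')^2$, we have $F^+[\psi,\psi]\le\int\psi^2\tau\,dp_{j+1}$. Together with (6.6), this gives the upper bound in (6.3) for $F_{j+1}$.

For the lower bound, Cauchy–Schwarz and $F^+[1,1]\le1$ give

$$F^+[\psi,\psi]\ \ge\ F^+[\psi,1]^2=\|\psi\tau\|_1^2 .$$

Take a weighted geometric mean of this and (6.4). With $r=8/11$,

$$F^+[\psi,\psi]\ \ge\ c_j^{3/4}\Big(\|\psi\|_{2/3}^{3/4}\,\|\psi\tau\|_1^{1/4}\Big)^2\ \ge\ c_j^{3/4}\,\|\psi\tau^{1/4}\|_r^2 .$$

The last step is Hölder's inequality for the product $\psi^{3/4}(\psi\tau)^{1/4}$, with $1/r=9/8+1/4$. Put $\psi=\varphi a_\zeta$ and average over $\zeta$. Since $2/r>1$, Jensen's inequality and (6.7) yield

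$$F_{j+1}[\varphi,\varphi]\ \ge\ c_j^{3/4}\Big(\int\varphi^r\tau^{r/4}P_{1/7}(a^r)\,dp_{j+1}\Big)^{2/r}\ \ge\ c_j^{3/4}\,\|\varphi u^{-1/8}\|_r^2 .$$

Finally, $1/r+1/8=3/2$. By Hölder's inequality and (6.5),

$$\|\varphi\|_{2/3}\ \le\ \|\varphi u^{-1/8}\|_r\,\|u^{1/8}\|_8\ \le\ \|\varphi u^{-1/8}\|_r .$$

This proves (6.3) with $c_{j+1}=c_j^{3/4}$.

*Step 4: The representation (3.1).* Given $Y_j$, the earlier partial sums are independent of $\theta$ and of the later sums. Unwinding (6.8) therefore shows that the left side of (3.1) equals

$$E\Big[F_1(Y_1,Y_1')\prod_{j=2}^Ja_j(Y_j+\zeta_j)\,a_j(Y_j'+\zeta_j)\ \Big|\ \theta,\theta'\Big],\tag{6.9}$$

where the $\zeta_j$ are independent $N(0,I/7)$ vectors.

Given $\theta$, the walk $(Y_j)$ has density $\ell(x,Y_J)=\exp(\langle x,Y_J\rangle-J|x|^2/2)$ with respect to a walk without drift. Weighting two independent driftless walks by $AF_1(Y_1,Y_1')$ gives them the law of $(V+z_j)$ and $(V+z_j')$. Here $V,z_1,z_1'$ are as in Step 1, and all later increments are independent standard normal vectors.

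Put $U_j=V+\zeta_j$. Then (6.9) equals

$$A^{-1}E\Big[e^{\langle x+x',V\rangle}\,\ell(x,z_J)\,\ell(x',z_J')\prod_{j=2}^Ja_j(z_j+U_j)\,a_j(z_j'+U_j)\Big].$$

Condition on $U=(U_2,\dots,U_J)$. The two walks and $V$ remain independent, and

$$V\mid U\ \sim\ N\big(\bar U,\ I/7J\big),\qquad\bar U=J^{-1}\sum_{j=2}^JU_j .$$

Hence

$$E[e^{\langle x+x',V\rangle}\mid U]=\exp\Big\{\langle x+x',\bar U\rangle+\frac{|x|^2+|x'|^2}{7J}-\frac{|x-x'|^2}{14J}\Big\}.$$

This gives (3.1) with

$$w_U(\theta)=A^{-1/2}e^{\langle x,\bar U\rangle+|x|^2/7J}\,E\Big[\ell(x,z_J)\prod_{j=2}^Ja_j(z_j+U_j)\ \Big|\ U\Big].\qquad\square$$

*A consequence of Lemma 3.1:* Suppose that the signals lie in $\mathbf R^n$, and that the signals and $g$ are bounded. Given a noise level $\sigma_1$, apply the lemma to

$$x(\theta)=(7J)^{1/2}s_\theta/\sigma_1 .$$

Then $Y$ is equivalent to an observation at noise level $\sigma_1/(\sqrt7J)$. By (3.1), the measure

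$$\Gamma(d\theta,d\theta')=E[F(Y,Y')\mid\theta,\theta']\,G(d\theta)G(d\theta')$$

has the form (2.2) with kernel $k_{\sigma_1}$. By (3.2), its mass $F[1,1]$ lies in $[c,1]$.

Let $v(Y)$ be the posterior expected loss of the posterior mean of $g(\theta)$. Given $(Y,Y')$, the parameters $\theta$ and $\theta'$ are independent, so

$$E[|g(\theta)-g(\theta')|^2\mid Y,Y']\ \ge\ v(Y)+v(Y').$$

It follows that

$$\frac12\int|g(\theta)-g(\theta')|^2\,d\Gamma\ \ge\ F[v,1]\ \ge\ F[v^{1/2},v^{1/2}]\ \ge\ c\,\big(Ev(Y)^{1/3}\big)^3.\tag{6.10}$$

*Proof of Theorem 3.2:* The first inequality is Corollary 2.2. For the second, suppose first that the signals span a finite dimensional space, and take $\sigma_1=3J\sigma$ above. The noise level of $Y$ exceeds $\sigma$, so $Ev(Y)\ge B(G,\sigma)$. Also $\ln A\le7Q/54$. Since $\ln(4/3)>2/7$,

$$\varepsilon:=1-c\ \le\ (7Q/54)(3/4)^{J-1}\ \le\ Qe^{-2J/7}.$$

Write $\tau=\tau_J(Y)$ for the row sum of $F$. The inequality $F[\varphi,1]^2\le\|\varphi\|_2^2F[1,1]$ implies $E\tau^2\le E\tau$. Hence $E(\tau-1)^2\le1-E\tau\le\varepsilon$. As $E\tau\le1$, we obtain

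$$E(1-\tau)_+\le\varepsilon^{1/2},\qquad E(\tau-1)_+\le\varepsilon^{1/2}/2 .$$

Since $v\le D^2/2$, the first inequality in (6.10) gives

$$\frac12\int|g(\theta)-g(\theta')|^2\,d\Gamma\ \ge\ E[\tau\,v(Y)]\ \ge\ B(G,\sigma)-D^2\varepsilon^{1/2}/2 .$$

Each marginal of $\Gamma$ has density $f(\theta)=E[\tau\mid\theta]$ with respect to $G$. Multiply every weight $w_U$ by $\min(1,1/f)$. The resulting measure is feasible for $(G,\sigma_1)$, and the mass removed is at most $2E(f-1)_+\le\varepsilon^{1/2}$. The objective therefore falls by at most a further $D^2\varepsilon^{1/2}/2$. This proves (3.3) in finite dimension.

In general, let $\Pi$ be the projection on the first $i$ vectors of an orthonormal basis. Apply the preceding argument to the signals $\Pi s_\theta$, whose Bayes risk is at least $B(G,\sigma)$. Multiply the measure obtained by

$$\exp\{-\|(I-\Pi)(s_\theta-s_{\theta'})\|^2/2\sigma_1^2\}.$$

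This makes it feasible for the original signals. Because its marginals were at most $G$, the mass lost is at most $2\sigma_1^{-2}\int\|(I-\Pi)s_\theta\|^2dG$. This tends to zero as $i\to\infty$. □

*Proof of Corollary 3.3:* Let $J=\lceil14\ln(2+16q^{1/2}/\eta)\rceil$, and apply (3.3) with $Q=9J^2q$. Since $3Je^{-J/14}\le16$, the additive term is at most $16L^2q^{1/2}e^{-J/14}\le\eta L^2$. The Bayes risk does not increase when the noise is reduced further. □

*Proof of Theorem 4.1:* Only the upper bound remains. Write $m=m(\bar\sigma)$, which we may assume finite. Let $J=\lceil4\ln(2+\Lambda)\rceil$, so that

$$\Lambda(3/4)^J\le1,\qquad\bar\sigma\ge7J\sigma.$$

Put $x(\theta)=(7J)^{1/2}s_\theta/\bar\sigma$. We first restrict $\theta$ to a finite subset $S$ of $\Theta$, and work in the span of its signals.

For any prior on $S$, the measure $\Gamma$ in (6.10), with $\sigma_1=\bar\sigma$, has mass at most one. It is a mixture of the measures that appear in (1.1). Hence the left side of (6.10) is at most $m$. By Jensen's inequality, the posterior mean $\delta$ satisfies

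$$E|\delta-g(\theta)|^{2/3}\ \le\ Ev(Y)^{1/3}\ \le\ \big(m\,A^{(3/4)^{J-1}}\big)^{1/3}.\tag{6.11}$$

If $\Lambda=Q$, then $\ln A\le Q/42$, and the right side of (6.11) is at most $(1.32\,m)^{1/3}$. In this case put $J'=J$.

If $\Lambda=n<Q$, first take one additional observation $Y_0\sim N(x,I)$. Apply (6.11) to the posterior distribution given $Y_0$, with $x-Y_0$ in place of $x$. This translation leaves the kernel unchanged. The constant $A$ is now random, and

$$EA=Ee^{|x-Y_0|^2/6}\le(3/2)^{n/2}.$$

Average (6.11) over $Y_0$ and use Jensen's inequality. Since $(n/2)(3/4)^{J-1}\le2/3$ and $(3/2)^{2/3}<1.32$, the bound $(1.32\,m)^{1/3}$ holds again. In this case put $J'=J+1$. Here $n\ge1$, so $\bar\sigma\ge7(J+\tfrac12)\sigma$.

In either case, with $J'$ observations from $N(x,I)$, every prior on $S$ has Bayes risk at most $(1.32\,m)^{1/3}$ for the loss $|\delta-g|^{2/3}$. For a finite parameter set, the minimax risk over randomized rules equals the supremum of the Bayes risks [10, Section 2.9]. Thus, for any $\mu>(1.32\,m)^{1/2}$, there is a randomized rule with

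$$P_\theta(|\delta-g(\theta)|>z)\le(\mu/z)^{2/3},\qquad\theta\in S,\ z>0.$$

Apply this rule to seven independent batches of $J'$ observations. Let $\Delta$ be the fourth smallest of the seven errors. Then $P_\theta(\Delta>z)\le\min\{1,35(\mu/z)^{8/3}\}$, and integration gives

$$E_\theta\Delta^2\ \le\ 4\cdot35^{3/4}\mu^2\ <\ 58\mu^2 .$$

Around each of the seven estimates, take the smallest closed ball containing at least four of them. Select an estimate whose ball has least radius. That radius is at most $2\Delta$, and the ball contains an estimate within $\Delta$ of $g(\theta)$. The selected estimate therefore has error at most $3\Delta$, and risk at most $522\mu^2$.

The $7J'$ observations are equivalent, by sufficiency, to one observation at noise level $\bar\sigma/(7\sqrt{JJ'})\ge\sigma$. They can thus be simulated from the actual data. Squared error is convex, so the randomization can be removed by averaging. Since $522\times1.32<700$, the minimax risk over $S$ at noise level $\sigma$ is at most $700\,m$.

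To pass to all of $\Theta$, fix $\theta_0$ and a number $C>700\,m$. In the Hilbert space of estimators that are square integrable under $P_{\theta_0}$, consider the sets

$$\mathcal D_\theta=\{\delta:R(\theta,\delta)\le C\}.$$

They are convex. They are closed by Fatou's lemma, since the laws $P_\theta$ are equivalent, and so they are weakly closed. The set $\mathcal D_{\theta_0}$ is bounded and hence weakly compact. Every finite intersection is nonempty by the result for finite sets. Therefore some estimator belongs to all of them, and $M(\sigma)\le C$. □

*Proof of Corollary 4.2:* The level $\bar\sigma$ is a continuous function of $\sigma$. It tends to zero with $\sigma$, and $\ln\bar\sigma/\ln\sigma\to1$. In particular it takes all sufficiently small positive values. Both assertions follow from (4.1). □

*Proof of Corollary 4.3:* Let $g$ be the indicator of $\Theta_1$. In (1.1), write $w=w_0+w_1$ and optimize the relative scale of the two parts. This gives $m=\kappa/(2+2\kappa)$. The kernel is positive semidefinite, so $\kappa\le1$ and $\kappa/4\le m\le\kappa/2$. A test is an estimator of $g$, and an estimator rounded at $1/2$ is a test. Hence $M\le P_e\le4M$. Now apply Theorem 4.1. □

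*Proof of Theorem 4.4:* Denote the metric by $d$. In the proof of Theorem 2.1, let $\theta''$ be a further copy of $\theta$, independent of everything else given $V$. Then

$$Ed(g(\theta),g(\xi))^2=Ed(g(\theta),g(\theta''))^2\le4\,Ed(\delta,g(\theta))^2,$$

which gives $M\ge m/2$.

For the converse, let $v(Y)$ be the least posterior expected loss among the points of $g(\Theta)$, and use a minimizer in place of the posterior mean. Then $E[d(g(\theta),g(\theta'))^2\mid Y,Y']\ge v(Y)$. Consequently (6.11) holds with $2m$ in place of $m$. The rest of the argument for a finite parameter set, with the randomization retained, uses only the triangle inequality. □
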